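\documentclass[journal,twocolumn]{IEEEtran}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\def\Ex{{\mathbb{E}}}
\def\bc{{\mathbf{c}}} \def\be{{\mathbf{e}}} \def\bg{{\mathbf{g}}}
\def\bn{{\mathbf{n}}} \def\bq{{\mathbf{q}}} \def\bx{{\mathbf{x}}}
\def\by{{\mathbf{y}}} \def\bz{{\mathbf{z}}}
\def\bA{{\mathbf{A}}} \def\bB{{\mathbf{B}}} \def\bD{{\mathbf{D}}}
\def\bF{{\mathbf{F}}} \def\bI{{\mathbf{I}}} \def\bJ{{\mathbf{J}}}
\def\bL{{\mathbf{L}}} \def\bM{{\mathbf{M}}} \def\bSig{{\boldsymbol{\Sigma}}}

\begin{document}
\title{A Short Proof of the Optimal Linear Inner Code for the AWGN Channel with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chance and Love proposed a linear code for sending one real symbol over an additive white Gaussian noise (AWGN) channel whose outputs are fed back, uncoded, through a second AWGN channel. They showed that, under an average power constraint, its received signal-to-noise ratio (SNR) is asymptotically the best possible for a linear code, and they conjectured that it is the best at every blocklength. The optimal linear code is now known, and this paper gives a short proof of both statements. Completing a square removes the feedback noise from the design problem. The trace--determinant inequality then bounds all linear codes at once, and an identity for the shift matrix shows that the Chance--Love code meets the bound. No stationarity conditions or alternating optimization are needed. The same argument shows that the optimal code is unique up to signs and gives the exact power allocation. The error exponent of the resulting concatenated code is then expressed through the open-loop reliability function. For a fixed channel of capacity $C$ with nonzero feedback noise, the best inner blocklength at rate $R<C$ is shown to be $O(C/R)$.
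\end{abstract}

\begin{IEEEkeywords}
additive Gaussian noise channels, concatenated coding, linear feedback, noisy feedback, trace--determinant inequality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{linear} feedback code turns $N$ uses of an additive white Gaussian noise (AWGN) channel into one use of a better AWGN channel, over which any open-loop code can be run. The inner code affects this concatenated system only through its blocklength and its received signal-to-noise ratio (SNR). One therefore wants to know how large that SNR can be when the feedback is noisy. The question is a nonconvex problem in a matrix and two vectors. In this paper, we answer it with one application of the arithmetic--geometric mean (AM--GM) inequality.

Linear feedback coding goes back to Elias \cite{Elias} and to Schalkwijk and Kailath \cite{SK}, and its matrix formulation to Butman \cite{Butman}. Kim, Lapidoth, and Weissman \cite{KLW} showed that feedback noise prevents linear codes from achieving any positive rate on their own. Chance and Love \cite{CL} used them as inner codes instead. With power $\rho$, unit forward noise variance, and feedback noise variance $\sigma^2>0$, their central result is that every linear code satisfies
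\begin{equation}
SNR\le \frac{1+\sigma^2}{\sigma^2}N\rho, \label{CLbound}
\end{equation}
and that an explicit Toeplitz code attains this bound to first order as $N\to\infty$. Their error exponent bounds are built on this code. They derived it by a Lagrange multiplier computation from a form observed numerically, and left the optimality of that form at finite $N$ as \cite[Conjecture 1]{CL}.

Mishra, Vasal, and Kim \cite{MVK} later optimized over a subclass of sequential codes by dynamic programming. Nam, Jang, Tripathi, and Love \cite[Theorem 3]{Nam} recently established that the Toeplitz form is optimal among all linear codes with uncoded feedback. Their proof extracts the form from projected Karush--Kuhn--Tucker conditions and then solves a scalar optimization problem. They also report that a related structure was derived with an AM--GM argument by Agrawal, Love, and Balakrishnan \cite[Sec.~III-A]{ALB}. We know that argument only through this report, so we cannot compare it with ours line by line, and we claim no priority for bringing AM--GM to the problem.

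The optimal code is thus not new, and our contribution is the proof. Its tools are also familiar. The fact that causal feedback preserves a determinant is central to the work of Cover and Pombra \cite{CP}. Bounding a smallest singular value by a determinant and a Frobenius norm is standard in matrix analysis \cite{YuGu}. All-pass filters appear in the analysis of noiseless feedback in \cite{Kim}. The observation that makes these tools apply is that a change of variable confines the feedback noise to an additive constant.

The paper proceeds in three steps:
\begin{itemize}
\item We rewrite power and SNR in terms of one triangular matrix with unit diagonal (Lemma \ref{lem:reduce}). The bound (\ref{CLbound}) is then immediate.
\item We prove one inequality for such matrices and find its equality cases (Lemmas \ref{lem:key} and \ref{lem:eq}). This yields:
\begin{itemize}
\item the Chance--Love code, its SNR, and its optimality for a fixed power allocation (Theorem \ref{thm:fixed});
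\item the best power allocation (Theorem \ref{thm:free});
\item asymptotic optimality, with the second-order term (Corollary \ref{cor}).
\end{itemize}
\item We deduce the error exponent results for the concatenated code (Theorem \ref{thm:concat}).
\end{itemize}
Theorems \ref{thm:fixed} and \ref{thm:free} use only elementary linear algebra, and no result of \cite{CL} or \cite{Nam} is assumed anywhere.

Section II describes the concatenated system. Section III sets up the inner code and proves the upper bounds, and Section IV shows that they are met. Section V returns to the concatenated code. A standard estimate for open-loop codes is proved in the Appendix.

\section{Closed-Loop Concatenated Coding}
The forward channel is
\[
y[k]=x[k]+z[k],
\]
and after time $k$ the transmitter observes $y[k]+n[k]$. All noise samples are independent of each other and of the message, with $z[k]\sim\mathcal{N}(0,1)$ and $n[k]\sim\mathcal{N}(0,\sigma^2)$. The expected transmit energy may not exceed $\rho>0$ per channel use, averaged over the block. Rates are in nats, and $C=\frac12\ln(1+\rho)$.

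An outer code of length $K$ maps the message to $\bc\in\mathbb{R}^K$. Each entry of $\bc$ is sent with the same inner code of length $N$, and the $K$ inner estimates are passed to the outer decoder. For a linear inner code, each estimate is a fixed multiple of the entry plus independent Gaussian noise. The outer code therefore sees an AWGN channel without feedback, the superchannel of Forney \cite{Forney}. If the overall rate is $R$, the outer rate is $NR$.

\section{The Inner Code: Linear Feedback}
\subsection{Linear Encoding and Combining}
We use the model of \cite{Butman,CL}. Let $\theta$ be the real symbol to be sent, with $P_\theta=\Ex[\theta^2]$. Since the transmitter knows its own inputs, the feedback reveals the past entries of $\bz+\bn$. A \emph{linear code} transmits $\bx\in\mathbb{R}^N$ and forms the estimate $\hat\theta$ according to
\[
\bx=\bg\theta+\bF(\bz+\bn),\qquad \hat\theta=\bq^T\by .
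\]
Here $\bF$ is strictly lower triangular and $\bg,\bq$ are unit vectors; rescaling $\bq$ would not change the SNR. Throughout, we write
\[
s=1+\sigma^2 .
\]
The noise in $\by$ is $(\bI+\bF)\bz+\bF\bn$, with covariance
\[
\bSig=\bI+\bF+\bF^T+s\bF\bF^T .
\]
The received SNR and the power constraint are
\begin{gather}
SNR=\frac{P_\theta(\bq^T\bg)^2}{\bq^T\bSig\bq},\label{snr}\\
\Ex\|\bx\|^2=P_\theta+s\|\bF\|_F^2\le N\rho.\label{power}
\end{gather}
A code has \emph{power allocation} $\gamma$ if
\begin{equation}
P_\theta=(1-\gamma)N\rho,\qquad s\|\bF\|_F^2\le\gamma N\rho.\label{split}
\end{equation}

If $\bJ$ is diagonal with entries $\pm1$, replacing $(\bF,\bg,\bq)$ by $(\bJ\bF\bJ,\pm\bJ\bg,\bJ\bq)$ changes neither power nor SNR. We call two such codes equal \emph{up to signs}.

\subsection{Separating the Feedback Noise}
As $\bF$ ranges over all strictly lower triangular matrices,
\[
\bL=\bI+s\bF
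\]
ranges over all \emph{unit lower triangular} matrices, that is, lower triangular matrices with ones on the diagonal.

\begin{lemma}\label{lem:reduce}
Every linear code satisfies $s^2\|\bF\|_F^2=\|\bL\|_F^2-N$ and
\begin{equation}
SNR\le\frac{sP_\theta}{\sigma^2+\|\bL^T\bq\|^2}.\label{snrL}
\end{equation}
When $P_\theta>0$, equality holds if and only if $\bg=\pm\bq$.
\end{lemma}
\begin{proof}
The first claim holds because $\bF$ has zero diagonal. Expanding $\bL\bL^T$ gives
\begin{equation}
s\bSig=\sigma^2\bI+\bL\bL^T.\label{square}
\end{equation}
Substitute this in (\ref{snr}) and use $(\bq^T\bg)^2\le1$.
\end{proof}

The term $\sigma^2\bI$ in (\ref{square}) comes from the part of $\bz$ that is independent of $\bz+\bn$. The transmitter never sees this part and cannot cancel it. The remaining term $\bL\bL^T$ is the noise covariance of a code with \emph{noiseless} feedback and encoding matrix $s\bF$.

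\subsection{Upper Bounds on Received SNR}
For $\sigma^2>0$, dropping $\|\bL^T\bq\|^2$ from (\ref{snrL}) and using $P_\theta\le N\rho$ proves (\ref{CLbound}). For the exact bound we keep this term and use the fact that $\det\bL=1$.

\begin{lemma}\label{lem:key}
Let $0<\beta<1$ and $\mu=\beta^{-2N}-1$. For every unit lower triangular $\bL$ and every unit vector $\bq$,
\begin{equation}
\|\bL\|_F^2+\mu\|\bL^T\bq\|^2\ge N\beta^{-2}.\label{key}
\end{equation}
Equality holds if and only if
\begin{equation}
\beta^2\bL\bL^T=\bI-(1-\beta^{2N})\bq\bq^T.\label{eqcase}
\end{equation}
\end{lemma}
\begin{proof}
The left side of (\ref{key}) is the trace of the positive definite matrix $\bM=\bL^T(\bI+\mu\bq\bq^T)\bL$, whose determinant is $1+\mu=\beta^{-2N}$. Applying AM--GM to its eigenvalues gives $\tr\bM\ge N\beta^{-2}$, with equality if and only if $\bM=\beta^{-2}\bI$. That condition says $\beta^2\bL\bL^T=(\bI+\mu\bq\bq^T)^{-1}$, which is (\ref{eqcase}).
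\end{proof}

\section{The Optimal Linear Feedback Scheme}
\subsection{The Scheme}
For $0<\beta<1$, the \emph{Chance--Love code} with parameter $\beta$ has $\bg=\bq=\bq_\beta$ and $\bF=(\bL_\beta-\bI)/s$. Here $\bL_\beta$ is unit lower triangular, and
\begin{align*}
(\bL_\beta)_{i,j}&=-(1-\beta^2)\beta^{i-j-2}\qquad(i>j),\\
\bq_\beta&=\sqrt{\frac{1-\beta^2}{1-\beta^{2N}}}\,\left[1,\beta,\ldots,\beta^{N-1}\right]^T.
\end{align*}
Up to signs, these are exactly the equality cases of Lemma \ref{lem:key}.

\begin{lemma}\label{lem:eq}
A unit lower triangular $\bL$ and a unit vector $\bq$ satisfy (\ref{eqcase}) if and only if $(\bL,\bq)=(\bJ\bL_\beta\bJ,\bJ\bq_\beta)$ for a diagonal sign matrix $\bJ$. In particular,
\begin{equation}
\begin{aligned}
\|\bL_\beta^T\bq_\beta\|^2&=\beta^{2(N-1)},\\
\|\bL_\beta\|_F^2&=\beta^{2(N-1)}+(N-1)\beta^{-2}.
\end{aligned}\label{values}
\end{equation}
\end{lemma}
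\begin{proof}
Let $\bD$ be the shift matrix, with ones just below the diagonal, so that $\bI-\bD\bD^T=\be_1\be_1^T$. Put $\bA=\bI-\beta\bD$ and $\bB=\bI-\beta^{-1}\bD$. The geometric series $\bA^{-1}=\sum_{k\ge0}\beta^k\bD^k$ shows that $\bL_\beta=\bA^{-1}\bB$ and $\bA^{-1}\be_1=[1,\beta,\ldots,\beta^{N-1}]^T$. Expanding both products, whose cross terms agree, gives
\[
\beta^2\bB\bB^T=\bA\bA^T-(1-\beta^2)\be_1\be_1^T .
\]
Multiplying by $\bA^{-1}$ on the left and $\bA^{-T}$ on the right gives (\ref{eqcase}) for $(\bL_\beta,\bq_\beta)$, and conjugating by $\bJ$ preserves it. The values (\ref{values}) are obtained from (\ref{eqcase}) by evaluating the quadratic form at $\bq_\beta$ and by taking the trace.

Conversely, suppose (\ref{eqcase}) holds. Every leading principal minor of $\bL\bL^T$ equals one, so taking the $k$th such minor of both sides gives
\[
\beta^{2k}=1-(1-\beta^{2N})(q_1^2+\cdots+q_k^2),\quad 1\le k\le N.
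\]
This determines each $q_k^2$, so $\bq=\bJ\bq_\beta$ for some $\bJ$. Uniqueness of the Cholesky factor in (\ref{eqcase}) then gives $\bL=\bJ\bL_\beta\bJ$.
\end{proof}

We can now prove Conjecture 1 and Lemma 5 of \cite{CL} together. The conjecture has to be read up to signs, because of the symmetry noted in Section III-A.

\begin{theorem}\label{thm:fixed}
Let $N\ge2$, $\sigma^2\ge0$, and $0<\gamma<1$. The polynomial
\begin{equation}
\beta^{2N}-(N+sN\gamma\rho)\beta^2+(N-1)\label{poly}
\end{equation}
has exactly one root $\beta_0$ in $(0,1)$. Every linear code with power allocation $\gamma$ satisfies
\begin{equation}
SNR\le\frac{(1+\sigma^2)N(1-\gamma)\rho}{\sigma^2+\beta_0^{2(N-1)}}.\label{fixed}
\end{equation}
Equality holds if and only if the code is, up to signs, the Chance--Love code with parameter $\beta_0$. That code satisfies $s\|\bF\|_F^2=\gamma N\rho$.
\end{theorem}
\begin{proof}
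By (\ref{values}), $\|\bL_\beta\|_F^2$ has derivative $2(N-1)\beta^{-3}(\beta^{2N}-1)<0$ and decreases from $\infty$ to $N$ on $(0,1)$. It therefore equals $N+sN\gamma\rho$ at exactly one point $\beta_0$, and this equation is the vanishing of (\ref{poly}).

By Lemma \ref{lem:reduce}, the constraint on $\bF$ in (\ref{split}) now reads $\|\bL\|_F\le\|\bL_{\beta_0}\|_F$. With $\mu=\beta_0^{-2N}-1>0$, Lemmas \ref{lem:key} and \ref{lem:eq} give
\begin{align*}
\mu\|\bL^T\bq\|^2&\ge N\beta_0^{-2}-\|\bL\|_F^2\\
&\ge N\beta_0^{-2}-\|\bL_{\beta_0}\|_F^2=\mu\beta_0^{2(N-1)} .
\end{align*}
Substituting in (\ref{snrL}) proves (\ref{fixed}). Equality requires $\bg=\pm\bq$ and (\ref{eqcase}). By Lemma \ref{lem:eq} these conditions single out the stated code, for which every step is tight.
\end{proof}

\subsection{The Best Power Allocation}
In \cite{CL}, $\gamma$ is chosen using an approximation to $\beta_0$. The exact optimum needs no further optimization: it comes from taking $\mu$ in Lemma \ref{lem:key} to be the SNR itself.

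\begin{theorem}\label{thm:free}
Let $N\ge1$ and $\sigma^2\ge0$. The largest SNR of a linear code satisfying (\ref{power}) is the unique positive solution $S=S_N$ of
\begin{equation}
\sigma^2S+N\left((1+S)^{1/N}-1\right)=(1+\sigma^2)N\rho.\label{SN}
\end{equation}
Up to signs, it is attained only by the Chance--Love code with
\[
\beta=(1+S_N)^{-\frac1{2N}},\qquad P_\theta=\frac{S_N\left(\sigma^2+\beta^{2(N-1)}\right)}{1+\sigma^2}.
\]
\end{theorem}
\begin{proof}
Take a code whose SNR is $S>0$, and choose $\beta$ so that $\mu=S$. Lemmas \ref{lem:reduce} and \ref{lem:key} give
\begin{align*}
sN\rho&\ge sP_\theta+\|\bL\|_F^2-N\\
&\ge \sigma^2S+S\|\bL^T\bq\|^2+\|\bL\|_F^2-N\\
&\ge \sigma^2S+N\left((1+S)^{1/N}-1\right).
\end{align*}
The last expression increases strictly from $0$ to $\infty$ with $S$, so $S\le S_N$. The stated code has SNR $S_N$ by Lemma \ref{lem:reduce} and (\ref{values}). For it the last two inequalities are equalities, so by (\ref{SN}) its energy is exactly $N\rho$. Any other code with SNR $S_N$ must also make these inequalities tight, and Lemmas \ref{lem:reduce}--\ref{lem:eq} then identify it up to signs.
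\end{proof}

The substitution $S=\beta^{-2N}-1$ turns (\ref{SN}) into the polynomial equation of \cite[Theorem 3]{Nam}. The form (\ref{SN}) has a simple meaning. Reaching SNR $S$ costs energy $S$ without feedback and $N((1+S)^{1/N}-1)$ with noiseless feedback. With noisy feedback, the cost is the average of these two, with weights $\sigma^2/s$ and $1/s$.

\subsection{Asymptotic Consequences}
From here on, $\rho$ and $\sigma^2>0$ are fixed, and
\[
\kappa=\frac{1+\sigma^2}{\sigma^2}\rho .
\]

\begin{corollary}\label{cor}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item $S_N=\kappa N-\sigma^{-2}\ln(\kappa N)+o(1)$.
\item Let $\gamma\to0$ and $N\gamma\to\infty$. The Chance--Love codes with parameters $\beta_0$ and $\beta_1=(1+s\gamma\rho)^{-1/2}$ both satisfy (\ref{split}), and both have $SNR/N\to\kappa$.
\item With binary antipodal signaling, the optimal linear code has error exponent $\kappa/2$.
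\item No sequence of linear codes achieves a positive rate.
\end{enumerate}
\end{corollary}
\begin{proof}
1) By (\ref{SN}),
\[
\sigma^2(\kappa N-S_N)=N\left(e^{\ln(1+S_N)/N}-1\right).
\]
Since $S_N\le\kappa N$, the right side is $\ln(1+S_N)+o(1)$, which is $O(\ln N)$. Hence $S_N/N\to\kappa$, and so $\ln(1+S_N)=\ln(\kappa N)+o(1)$.

2) By (\ref{values}), $\|\bL_{\beta_1}\|_F^2\le N+(N-1)s\gamma\rho$, so (\ref{split}) holds. Bernoulli's inequality gives $\beta_1^{-2(N-1)}\ge1+(N-1)s\gamma\rho\to\infty$. The claim for $\beta_1$ follows from Lemma \ref{lem:reduce} and (\ref{values}). The SNR for $\beta_0$ lies between that for $\beta_1$ and $\kappa N$.

3) The error probability is $Q(\sqrt{S_N})$, where $Q$ is the Gaussian tail function, and $\ln Q(x)\sim-x^2/2$.

4) The scalar $\bg^T\bSig^{-1}\by$ is a sufficient statistic for $\theta$, and its SNR is at most $\kappa N$. For $M$ equally likely messages with error probability $P_e$, Fano's inequality gives $(1-P_e)\ln M\le\ln2+\frac12\ln(1+\kappa N)$. If $P_e\to0$, then $\ln M=o(N)$.
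\end{proof}

Parts 2 and 3 are the asymptotic results of \cite[Sec.~IV-C]{CL}, and part 4 is due to \cite{KLW}.

\section{Error Exponent of the Concatenated Scheme}
\subsection{Open-Loop Bounds}
Consider open-loop codes with $\lceil e^{Kr}\rceil$ words of length $K$ and average energy at most $KP$, used over an AWGN channel with unit noise variance. Let $P_e(K,r,P)$ be the infimum of their average error probability, and put
\[
E(r;P)=\limsup_{K\to\infty}-\frac1K\ln P_e(K,r,P).
\]
This is nonincreasing in $r$ and nondecreasing in $P$. It vanishes for $r>\frac12\ln(1+P)$ by the converse to the coding theorem.

Below that rate, we use the classical lower bound \cite{Shannon}, \cite[Sec.~7.4]{Gallager}. Define
\begin{align*}
r_1&=\tfrac12\ln\left(\tfrac12+\tfrac12\sqrt{1+P^2/4}\right),\\
r_2&=\tfrac12\ln\left(\tfrac12+\tfrac P4+\tfrac12\sqrt{1+P^2/4}\right).
\end{align*}
For $0<r<\frac12\ln(1+P)$ we have $E(r;P)\ge E_L(r;P)>0$, where
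\[
E_L(r;P)=\begin{cases}
\frac P4\left(1-\sqrt{1-e^{-2r}}\right),& r\le r_1,\\
E_L(r_1;P)+r_1-r,& r_1<r\le r_2,\\
\frac P2-\frac{uG}{2}-\ln G+r,& r>r_2,
\end{cases}
\]
with $u=\sqrt{P(1-e^{-2r})}$ and $G=\frac12(u+\sqrt{u^2+4})$. We set $E_L=0$ at higher rates. In the other direction, the Appendix shows that for $r>0$,
\begin{equation}
E(r;P)\le\min\left\{\frac P4,\ \frac{P}{2(e^r-1)^2}\right\}.\label{open}
\end{equation}

\subsection{Closed-Loop Bounds and the Inner Blocklength}
Let $E_{FB}(R)$ be the supremum of the error exponents, per channel use, of the systems of Section II at rate $R>0$. The supremum is over all linear inner codes, each held fixed while the outer length $K$ grows.

\begin{theorem}\label{thm:concat}
Let $\sigma^2>0$ and $e_N(R)=\frac1NE(NR;S_N)$.
\begin{enumerate}
\item For all $R>0$,
\[
E_{FB}(R)=\sup_{N\ge1}e_N(R)\ge\sup_{N\ge1}\frac{E_L(NR;S_N)}{N}.
\]
\item $E_{FB}(R)\le\kappa/4$, and $E_{FB}(R)\to\kappa/4$ as $R\to0$.
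\item For $0<R<C$, the supremum of $e_N(R)$ is attained. Every maximizer satisfies $N^*\le aC/R$, where $a$ depends only on $\rho$ and $\sigma^2$.
\item If $R>\frac14\ln(1+2\kappa)$, then $E_{FB}(R)=E(R;\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) An outer code of average energy $KP_\theta$ leads to total expected energy $K(P_\theta+s\|\bF\|_F^2)$, so the power constraint is (\ref{power}). The outer code has rate $NR$ and sees an AWGN channel with the SNR (\ref{snr}). The exponent per channel use is therefore $\frac1NE(NR;SNR)$, and Theorem \ref{thm:free} maximizes it for each $N$.

2) By (\ref{open}), $e_N(R)\le S_N/(4N)\le\kappa/4$. For fixed $N$, the bound $E_L$ gives $\liminf_{R\to0}e_N(R)\ge S_N/(4N)$. This tends to $\kappa/4$ by Corollary \ref{cor}.

3) Since $S_1=\rho$, we have $e_1(R)=E(R;\rho)>0$. By (\ref{open}),
\[
e_N(R)\le\frac{\kappa}{2(e^{NR}-1)^2},
\]
which tends to zero with $N$, so a maximizer exists. If $R\le C/2$, then $e_{N^*}(R)\ge\epsilon:=E(C/2;\rho)>0$, and hence
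\[
N^*R\le\ln\left(1+\sqrt{\kappa/(2\epsilon)}\right).
\]
If $C/2<R<C$, then $e_{N^*}(R)>0$ forces $N^*C\le2N^*R\le\ln(1+\kappa N^*)$. This bounds $N^*$ by a constant, while $C/R>1$.

4) For $N\ge2$, concavity of the logarithm gives
\[
\frac{\ln(1+S_N)}{2N}\le\frac{\ln(1+\kappa N)}{2N}\le\frac{\ln(1+2\kappa)}4<R.
\]
Thus $e_N(R)=0$, and only $N=1$ remains.
\end{proof}

Theorem \ref{thm:concat} gives the exponent bounds, the scaling law, and the special cases of \cite[Sec.~VI]{CL}, now with the exact optimum $S_N$. The break points $r_1$ and $r_2$ apply to the outer rate $NR$ and the outer SNR $S_N$. Because part 1 is an equality, any upper bound on $E$, such as the sphere-packing or minimum-distance bound, also carries over to $E_{FB}$. The numerical approximation to $N^*$ and the simulations in \cite{CL} are not treated here.

\section{Conclusions}
With uncoded noisy feedback and an average power constraint, the covariance identity (\ref{square}) reduces linear code design to a question about a matrix of determinant one. The trace--determinant inequality answers that question, and its equality case is the Chance--Love code. Optimality at each blocklength, uniqueness, the power allocation, and asymptotic optimality all follow from this one inequality. The argument does not address nonlinear inner codes or coded feedback links.

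\appendix[Proof of the Open-Loop Bound (\ref{open})]
This is the usual minimum-distance argument. Fix $\delta>0$, and put $P'=(1+\delta)P$ and $\eta=\delta/(2+2\delta)$. Take a code with $M=\lceil e^{Kr}\rceil$ words, average energy at most $KP$, and average error probability $P_e$. By Markov's inequality, at least $2\eta M$ words have energy at most $KP'$, and at most $\eta M$ words have conditional error probability above $P_e/\eta$. Hence some $m\ge\eta M$ words have both small energy and small error probability. For large $K$ we have $m\ge2$; let $d$ be the minimum distance among these words.

The conditional error probabilities of two words at distance $d$ sum to at least $2Q(d/2)$, so $P_e\ge\eta\,Q(d/2)$. We bound $d$ in two ways. First,
\[
m(m-1)d^2\le\sum_{i,j}\|\bc_i-\bc_j\|^2\le2m^2KP'.
\]
Second, the open balls of radius $d/2$ about the $m$ words are disjoint and lie in a ball of radius $\sqrt{KP'}+d/2$. Comparing volumes gives $d\le2\sqrt{KP'}/(m^{1/K}-1)$. Together,
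\[
\frac{d^2}{8K}\le\min\left\{\frac{P'}4\cdot\frac m{m-1},\ \frac{P'}{2(m^{1/K}-1)^2}\right\}.
\]
As $K\to\infty$, we have $m\to\infty$ and $m^{1/K}\to e^r$, uniformly over codes. Since $\ln Q(x)\sim-x^2/2$, this proves (\ref{open}) with $P'$ in place of $P$ on the right side. Letting $\delta\to0$ completes the proof.

\end{document}
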